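# When Do Structured Prompts Help Deep In-Context Learners? A Relevance–Redundancy Law at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations inside a prompt can make demonstrations relevant to the query or redundant with one another. An exact law for this trade-off is known for a single gradient step. What replaces it in a deep network? We prove an exact finite-dimensional law for linear transformers of any depth, width and number of heads, with arbitrary weights and an arbitrary similarity kernel. Its leading terms are a redundancy cost and a relevance gain, and the remainder has a dimension-free bound. We then show that training determines these two prices: bounded-weight networks that nearly attain the best risk for their depth on independent prompts have nearly the same exchange rate, which we find in closed form. This rate is not monotone in depth. With more demonstrations than dimensions and small noise variance $\rho$, it rises to order $\log(1/\rho)$ and then falls below one. Finally, we determine the Bayes-optimal rate exactly and show that it is below one at every dimension, context length and noise level.

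## 1 Introduction

Demonstrations that resemble one another waste part of a prompt, while demonstrations that resemble the query make prediction easier. Anonymous (2026) quantify both effects for linear regression with $\ell$ demonstrations in dimension $d$. Their main theorem treats one linear-attention layer, reduced to a single gradient step, trained on independent prompts and deployed under a similarity kernel $S$. For large $d$ it reads

$$\mathcal L(S)-\mathcal L_{\rm iid}=\frac{\alpha\mathcal R-(1+\rho)\mathcal Q+\mathcal M}{(1+\alpha+\rho)^2},\qquad \alpha:=\frac{\ell}{d}, \tag{1}$$

where $\mathcal R$ is redundancy, $\mathcal Q$ is relevance and $\mathcal M$ is a mediated term. Weak structure therefore helps when $\mathcal Q/\mathcal R$ exceeds the *exchange rate* $\alpha/(1+\rho)$. That paper has no law for deeper networks, and it leaves the Bayes-optimal rate under label noise to numerics. This raises our question:

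> *What price does a trained network of arbitrary depth pay for redundancy?*

The difficulty is that the loss of a deep network is nonconvex, so the symmetry argument that identifies the one-layer optimum is unavailable. We determine the price without identifying the weights. Put $D=1+\alpha+\rho$ and

$$p_0=1,\qquad p_1=D,\qquad p_{j+1}=Dp_j-\alpha p_{j-1}.$$

For a sufficiently wide trained network of depth $L$, with $n=(3^L-1)/2$, the large-$d$ help–hurt boundary under weak structure is

$$\boxed{\ \mathcal Q>\beta_n\mathcal R,\qquad \beta_n=\frac{n\alpha^n+\rho\sum_{j=1}^{n-1}(n-j)\,\alpha^{n-j}p_{2j-1}}{p_{n-1}(p_n-\alpha p_{n-1})}.\ } \tag{2}$$

One layer gives $\beta_1=\alpha/(1+\rho)$. As depth grows, the rate converges to

$$\beta_\infty=\frac12+\frac{\alpha-1-\rho}{2\sqrt{D^2-4\alpha}}<1. \tag{3}$$

**Contributions.**

1. **An exact law for every linear transformer.** Theorem 1 extends the finite-dimensional law from one scalar parameter to arbitrary depth and weights, with coefficients bounded independently of dimension and width.
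2. **The prices set by training.** Theorem 2 shows that near-optimal risk on independent prompts forces the boundary (2). Corollary 1 describes its non-monotone dependence on depth.
3. **The Bayes-optimal rate.** Theorem 3 gives both Bayes prices at finite $d$ and $\ell$. It also gives a criterion for helpful structure that involves none of $d,\ell,\rho$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the law, Section 5 derives phase transitions, and Section 6 treats the Bayes predictor. Full proofs are in the appendices.

## 2 Related Work

**Correlated prompts.** The closest work is Anonymous (2026), from which we take the data model, the deployment protocol and the statistics $\mathcal R,\mathcal Q,\mathcal M$. It builds on Letey et al. (2026), whose theory also concerns one reduced layer. Atanasov et al. (2025) derive high-dimensional asymptotics for ridge regression with correlated samples and a correlated test point. Our Proposition 1 is a moment version of their deterministic equivalents, and their methods offer another route to the limit (3). Those asymptotics do not cover arbitrary attention weights or give the finite-dimensional inequalities of Theorem 3.

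**Deep linear attention.** Vladymyrov et al. (2024) show that a linear transformer maintains an implicit linear model. The bound $3^L$ on its polynomial degree is also known; see, for example, Zhou et al. (2025). Lemma 1 restates these facts with norm bounds. Ahn et al. (2023) and Bordelon et al. (2025) analyse restricted deep parameterisations on independent examples.

**Optimal polynomial methods.** The optimality of Chebyshev polynomials under the Marchenko–Pastur law is due to Pedregosa and Scieur (2020). The baseline error $v_n$ below is the Gaussian-prior state evolution of Bayes-optimal first-order methods (Celentano et al., 2020). We use the independent-prompt optimum as a tool. Our contribution is the response to structure.

## 3 Setup

**Structured prompts.** Let $\ell\ge2$ and $\rho>0$. The features $x_1,\dots,x_\ell,x_q\in\mathbb R^d$ are centred and jointly Gaussian, with $\mathbb E\,x_ux_v^\top=S_{uv}I_d/d$ and

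$$S=\begin{pmatrix}K&k\\k^\top&1\end{pmatrix}\succeq0,\qquad K=I+T,\qquad T_{ii}=0.$$

Labels are $y_u=x_u^\top w+\epsilon_u$. The task $w\sim\mathcal N(0,I_d)$ and the noises $\epsilon_u\sim\mathcal N(0,\rho)$ are independent of one another and of the features. Write $X,y$ for the context design and labels, and $W=X^\top X$. A fixed predictor has risk $\mathcal L(S)=\mathbb E(\hat y_q-y_q)^2$, and $\mathcal L_{\rm iid}=\mathcal L(I)$.

**Prompt statistics.** Define

$$\mathcal R_j=\ell^{-1}\operatorname{tr}T^j,\qquad \mathcal Q_j=k^\top T^jk,\qquad \delta=\|T\|_{\rm op}.$$

The statistics in (1) are $\mathcal R=\mathcal R_2$, $\mathcal Q=\mathcal Q_0$ and $\mathcal M=\mathcal Q_1$. Note that $\mathcal R_1=0$.

**Linear transformers.** The input tokens are $z_i=(x_i,y_i/\sqrt d)$ and $z_q=(x_q,0)$. Their hidden states $\xi_u$ start as $z_u$, padded with zeros to any width. Each of $L$ layers has its own matrices and updates every token by

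$$\xi_u\leftarrow A\xi_u+\sum_{\text{heads }h}V_h\Big(\sum_{i=1}^{\ell}\xi_i\xi_i^\top\Big)U_h\,\xi_u .$$

The output is $\hat y_q=\sqrt d\,o^\top\xi_q$. The network has *size at most $B$* if $\|o\|\le B$ and every layer satisfies $\|A\|\le B$ and $\sum_h\|V_h\|\|U_h\|\le B$. Matrix norms are operator norms.

Throughout, $n=(3^L-1)/2$. Constants $C$ and $O(\cdot)$ depend only on $(L,B,\alpha,\rho)$ unless stated otherwise. In particular, they do not depend on $d$, the width, the number of heads or $S$.

Let $H=\sum_{i\le\ell}z_iz_i^\top$. A *word* is a vector $\sqrt d\,A_0HA_1\cdots A_{m-1}Ha$ with deterministic matrices $A_j$ and a deterministic vector $a$. Its degree is $m$ and its cost is $\|a\|\prod_j\|A_j\|$. An estimator $\hat w\in\mathbb R^d$ is *admissible* if it is a sum of words of degree at most $n$ with total cost at most $C$.

**Lemma 1 (Word expansion).** *A depth-$L$ network of size at most $B$ predicts $x_q^\top\hat w$ for an admissible $\hat w$.*

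*Proof.* If $\xi_u=\Phi z_u$ for all $u$, one layer replaces $\Phi$ by $(A+\sum_hV_h\Phi H\Phi^\top U_h)\Phi$. The degree in $H$ goes from $m$ to at most $3m+1$, and the total cost from $c$ to at most $B(1+c^2)c$. □

We write $e=w-\hat w$, so that $\mathcal L(S)=\rho+\mathbb E(x_q^\top e)^2$.

## 4 The Relevance–Redundancy Law at Every Depth

### 4.1 An exact law for arbitrary weights

Give $\mathcal R_j$ weight $j$, and let weights add under multiplication.

**Theorem 1 (Exact law).** *Fix a depth-$L$ network of size at most $B$. There are polynomials $f,g_0,\dots,g_{2n-1}$ in $\boldsymbol{\mathcal R}=(\mathcal R_2,\dots,\mathcal R_{2n})$ such that, for every kernel $S$,*

$$\mathcal L(S)-\mathcal L_{\rm iid}=f(\boldsymbol{\mathcal R})+\sum_{j=0}^{2n-1}g_j(\boldsymbol{\mathcal R})\,\mathcal Q_j . \tag{4}$$

*Here $f(0)=0$, $f$ has weight at most $2n$, $g_j$ has weight at most $2n-1-j$, and all coefficients are bounded by $C$.*

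*Let $c_R$ be the coefficient of $\mathcal R_2$ in $f$, and let $c_Q=-g_0(0)$. For $\delta\le1$,*

$$\big|\mathcal L(S)-\mathcal L_{\rm iid}-c_R\mathcal R+c_Q\mathcal Q\big|\le C\delta(\mathcal R+\mathcal Q). \tag{5}$$

*Both prices are expectations over independent prompts:*

$$\begin{aligned}c_Q&=\mathbb E_{\rm iid}\big[(x_q^\top e)^2-(x_1^\top e)^2\big],\\ c_R&=\frac{\ell}{16}\,\mathbb E_{\rm iid}\Big[\|e\|^2\Big(d(\|x_1\|^2-\|x_2\|^2)^2-4\|x_1\|^2-4\|x_2\|^2+4\Big)\Big].\end{aligned} \tag{6}$$

The proof is in Appendix A.

**Reading the law.** At $L=1$ the weight restrictions leave exactly $c_R\mathcal R-c_Q\mathcal Q+c_M\mathcal M$. This is the form found by Anonymous (2026), now for all multi-head weights. At greater depth more statistics enter, but redundancy and relevance remain the leading ones. The bound (5) needs no weak-correlation assumption on the query. By (6), the relevance gain is a generalisation gap: the error at a fresh point minus the error at a demonstration, both measured against noiseless labels.

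### 4.2 The prices of a trained network

Define

$$v_n=1-\frac{\alpha p_{n-1}}{p_n},\qquad q_n=\frac{p_{n-1}(p_n-\alpha p_{n-1})}{p_n^2}.$$

**Theorem 2 (Training determines the exchange rate).**

*(i) Every depth-$L$ network of size at most $B$ has $\mathcal L_{\rm iid}\ge\rho+v_n-C/d$. Some depth-$L$ network of width $(n+1)(d+1)$, with at most $2n$ heads per layer and size at most $B_0(L,\alpha,\rho)$, has $\mathcal L_{\rm iid}=\rho+v_n+O(1/d)$.*

*(ii) Let $0\le\varepsilon\le1$. Every depth-$L$ network of size at most $B$ with $\mathcal L_{\rm iid}\le\rho+v_n+\varepsilon$ satisfies*

$$|c_R-q_n\beta_n|+|c_Q-q_n|\le C\sqrt{\varepsilon+1/d}.$$

*Consequently, for every kernel with $\delta\le1$,*

$$\big|\mathcal L(S)-\mathcal L_{\rm iid}-q_n(\beta_n\mathcal R-\mathcal Q)\big|\le C\big(\delta+\sqrt{\varepsilon+1/d}\big)(\mathcal R+\mathcal Q). \tag{7}$$

If the class being trained has at least the width, heads and size budget in (i), then (ii) applies to all its approximate minimisers. No diagonal, sparse or isotropic form is imposed on the weights.

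The proof (Appendix C) uses a tangency argument. Conditional on the spectrum of $W$, a network's risk is bounded below by that of the best polynomial method for that spectrum, up to $O(1/d)$. A trained network nearly touches this bound at the Marchenko–Pastur spectrum, so the two gradients nearly agree there. Redundancy moves the spectrum in a known direction, which fixes its price.

### 4.3 Beyond weak similarity

The network attaining (i) computes a *filter* $\hat w=h(W)X^\top y$ with $\deg h<n$. For filters, every term of (4) has an explicit large-$d$ form. Put

$$\varphi_h(t)=(1-th(t))^2+\rho th(t)^2,\qquad \zeta(u)=(1+u)\Big(1+\frac\alpha u\Big)+\alpha(1+u)^2\sum_{j\ge2}\frac{\mathcal R_j}{u^{j+1}}.$$

Let $[u^j]$ extract a coefficient from a formal Laurent series in $1/u$, and define

$$\Lambda_h(S)=[u^{-1}]\ \frac{\varphi_h(\zeta(u))\,\zeta'(u)}{1+u}\Big(1+\sum_{j\ge0}\frac{\mathcal Q_j}{u^{j+1}}\Big). \tag{8}$$

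**Proposition 1 (Filters at any similarity strength).** *For a fixed filter, $\mathcal L_{\rm iid}=\rho+\Lambda_h(I)+O(1/d)$, and for every $S$,*

$$\mathcal L(S)-\mathcal L_{\rm iid}=\Lambda_h(S)-\Lambda_h(I)+O\big((1+\delta)^{2n}(\mathcal R+\mathcal Q)/d\big).$$

*The constants depend only on $h,n,\alpha,\rho$.*

Taking $h=1/D$ recovers (1). For the optimal filter of Appendix B, $\varphi_h$ has leading term $t^{2n}/p_n^2$. Hence $\mathcal R_{2n}$ and $\mathcal Q_{2n-1}$ have limiting coefficients $\alpha/p_n^2$ and $1/p_n^2$, so the highest orders allowed in Theorem 1 do occur.

## 5 Depth and Phase Transitions

The next statement concerns the sequence (2) over all integers $n\ge1$. It is proved in Appendix D.

**Corollary 1 (Non-monotonicity in depth).**

*(i) For every $n$ we have $\beta_n>\beta_\infty$, and $\beta_n\to\beta_\infty$.*

*(ii) At fixed $n$, $\beta_n\to n\alpha^n/(1+\alpha+\dots+\alpha^{n-1})$ as $\rho\to0$.*

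*(iii) At fixed $\alpha>1$, as $\rho\to0$,*

$$\sup_n\beta_n\sim\frac{\alpha-1}{\log\alpha}\log\frac1\rho .$$

*Restricting to $n=(3^L-1)/2$ loses at most a factor $3+o(1)$.*

Thus added depth can lower the risk on independent prompts while shrinking the set of helpful weak structures. At $\alpha=2$ and $\rho=0.01$, a setting used by Anonymous (2026), formula (2) gives:

| depth $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| degree $n$ | 1 | 4 | 13 | 40 |
| rate $\beta_n$ | 1.98 | 3.50 | 1.04 | 0.98 |

**Graph-induced prompts.** For a fixed graph with adjacency matrix $A_G$ and kernel $S=I+\tau A_G+O_G(\tau^2)$, Theorem 1 gives

$$\mathcal L(S)-\mathcal L_{\rm iid}=\tau^2\big(c_R\,\bar d_{\rm in}-c_Q\,d_C(q)\big)+O_G(\tau^3).$$

Here $\bar d_{\rm in}$ is the mean degree within the context and $d_C(q)$ is the query degree.

Consider a two-block model with edge probabilities $(a\pm b)/\ell$, and let $s$ be the signed composition of the context relative to the query's community. Proposition 2 of Anonymous (2026) states that

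$$\mathbb E[d_C(q)\mid s]=a+bs,\qquad \mathbb E[\bar d_{\rm in}\mid s]=a(1-1/\ell)+b(s^2-1/\ell). \tag{9}$$

With $r=b/a$, the limiting phase function of a trained network is therefore $\beta_n(1+rs^2)-(1+rs)$. For $r>0$ and $\beta_n\ge1$, it takes negative values exactly when $r>4\beta_n(\beta_n-1)$. In the tabulated setting, homophily has no helpful phase at depths one and two. One appears at depth three, for $r$ above approximately $0.17$.

## 6 Transfer to the Bayes-Optimal Predictor

Minimising $\mathcal L_{\rm iid}$ over all measurable predictors gives the posterior mean $\hat w=(W+\rho I)^{-1}X^\top y$. Let $\Sigma=\rho(W+\rho I)^{-1}$ be the posterior covariance, let $\Pi=I-\Sigma$, and set

$$\begin{aligned}c_R^{\rm B}&=\frac{\ell}{d(\ell-1)(\ell+2)}\,\mathbb E_{\rm iid}\Big[\operatorname{tr}\Pi\,\operatorname{tr}(\Pi\Sigma)+\big(1-\tfrac2\ell\big)\operatorname{tr}(\Pi^2\Sigma)\Big],\\ c_Q^{\rm B}&=\frac1{d\ell}\,\mathbb E_{\rm iid}\big[\operatorname{tr}\Pi\,\operatorname{tr}\Sigma+\operatorname{tr}(\Pi\Sigma)\big].\end{aligned} \tag{10}$$

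**Theorem 3 (Bayes-optimal law).** *For all $d\ge1$, $\ell\ge2$, $\rho>0$ and all kernels with $\delta\le1/4$, the posterior mean satisfies*

$$\mathcal L(S)-\mathcal L_{\rm iid}=(1+\theta_1)c_R^{\rm B}\mathcal R-(1+\theta_2)c_Q^{\rm B}\mathcal Q,\qquad |\theta_1|\le2\delta,\quad|\theta_2|\le5\delta .$$

*Moreover $0<c_R^{\rm B}<c_Q^{\rm B}$, and structure strictly lowers the risk whenever*

$$\mathcal Q>0\quad\text{and}\quad\mathcal R\le(1-4\delta)\mathcal Q. \tag{11}$$

*At fixed $\alpha$ and $\rho$, $c_R^{\rm B}/c_Q^{\rm B}\to\beta_\infty$ as $d\to\infty$.*

The proof is in Appendix E. Since $\beta_\infty\to1$ as $\alpha\to\infty$, one is the smallest universal upper bound on the Bayes rate. By contrast, the one-step rate is unbounded in $\alpha$.

Combining $c_R^{\rm B}<c_Q^{\rm B}$ with (9) shows that sufficiently weak homophilic structure helps the Bayes predictor on average, for every $s\in[0,1]$ and every problem size. Also, $\beta_\infty<1/2$ exactly when $\alpha<1+\rho$. Weak sequential correlations have $\mathcal R\approx2\mathcal Q$, so for large $d$ they help up to twice the context length found by Anonymous (2026) for one step.

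## 7 Discussion

Relevance and redundancy are the leading coordinates of prompt structure for every linear transformer. For well-trained wide networks in high dimension, their exchange rate is determined by depth, $\alpha$ and $\rho$. Every finite depth demands more relevance per unit of redundancy than Bayes-optimal inference does, and at low noise with $\alpha>1$ an intermediate depth demands the most.

**Scope.** The identity (4) and the prices (6) and (10) are exact at finite size. The closed form (2) holds with the error in (7), whose constant depends on depth and size. Corollary 1 accordingly describes rates after the large-$d$, weak-structure limit. We do not prove that gradient descent reaches the optimum. Networks too narrow to attain $v_n$ obey Theorem 1 but may have other rates. Finite softmax networks are not covered.

## A Proof of Theorem 1

We prove the theorem for every admissible estimator. For $t\in\mathbb R^r$, let $m_j(t)=r^{-1}\sum_it_i^j$. Give $m_j$ weight $j$ and $t_1$ weight one.

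**Lemma 2 (Dimension-free coefficients).** *Fix $N$ and a compact interval $J$ of positive length. Let $P$ be a polynomial on $\mathbb R^r$ of degree at most $N$, symmetric in $t_2,\dots,t_r$. Then $P=g(t_1,m_1,\dots,m_N)$, where $g$ has weight at most $N$ and coefficients bounded by $C_{N,J}\sup_{J^r}|P|$. If $P$ is fully symmetric, $t_1$ can be omitted.*

*Proof.* Power sums generate the symmetric polynomials. So evaluation maps the fixed finite-dimensional space of such $g$ onto the space of such $P$.

We claim that for large $r$ every representation obeys a uniform bound. Otherwise there are $r\to\infty$ and polynomials $g_r$ of unit coefficient norm whose suprema on $J^r$ tend to zero. Pass to a limit $g\ne0$. Empirical measures approximate every probability measure on $J$, even with $t_1$ prescribed. Thus $g$ vanishes on the product of $J$ with the set of moment vectors of such measures. That set is convex and lies in no affine hyperplane, so it has nonempty interior. This forces $g=0$, a contradiction.

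For each of the finitely many remaining $r$, choose a linear right inverse of the evaluation map. The fully symmetric case is identical. □

**Reduction to a diagonal kernel.** Temporarily drop the condition $K_{ii}=1$. An orthogonal mixing of the demonstrations preserves $H$ and the noise law. Hence the risk is invariant under $(K,k)\mapsto(OKO^\top,Ok)$, and we may take $K=\operatorname{diag}(1+t_i)$.

Given $w$ and the noise, $(x_q^\top e)^2$ is a quadratic form in $x_q$ and has degree at most $4n$ in $X$. In Wick's formula, the two query factors either pair together or contribute two entries of $k$. Invariance under sign changes removes the terms $k_ik_j$ with $i\ne j$. Therefore

$$\mathcal L=\rho+F(t)+\sum_ik_i^2F_i(t),\qquad \deg F\le2n,\quad\deg F_i\le2n-1. \tag{12}$$

By permutation invariance, $F$ is symmetric, $F_1$ is symmetric in $t_2,\dots,t_\ell$, and $F_i$ is $F_1$ with $t_1,t_i$ exchanged.

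On the cube $|t_i|\le1/2$, the query given $X$ is Gaussian with mean $X^\top K^{-1}k$ and covariance $(1-k^\top K^{-1}k)I/d$. Thus

$$F=\frac{\mathbb E\|e\|^2}d,\qquad F_i=\frac{\mathbb E(x_i^\top e)^2-(1+t_i)F}{(1+t_i)^2}. \tag{13}$$

**Bounds on the cube.** Every fixed moment of $\|X\|$, $\|w\|^2/d$ and $\|\epsilon\|^2/d$ is bounded independently of $d$. The same then holds for $\|H\|\le\|X\|^2+\|y\|^2/d$, and for $\|e\|/\sqrt d$. In particular, $F\le C$.

To bound $F_1$, let $H'=H-z_1z_1^\top$. In each word, replace $H$ by $H'$ one factor at a time, starting from the right. This writes the inner product of $x_1$ with the word as at most $n+1$ terms of the form $\chi\sqrt d\,z_1^\top b$. The fully replaced term also has this form, because $x_1$ is a coordinate projection of $z_1$.

After factoring out the cost, $|\chi|$ and $\|b\|$ are at most $(1+\|H\|)^n$, and $b$ depends only on the other demonstrations. Given those demonstrations and $w$, the variable $\sqrt d\,z_1^\top b$ is centred Gaussian with variance at most

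$$\big[\tfrac32(1+\|w\|^2/d)+\rho\big]\|b\|^2.$$

Hölder's and Minkowski's inequalities give $\mathbb E(x_1^\top\hat w)^2\le C$. Since $\mathbb E(x_1^\top w)^2\le3/2$, we obtain $|F_1|\le C$.

**The law.** Apply Lemma 2 to $F$ and $F_1$. For a unit-diagonal kernel, $m_1=0$, $m_j=\mathcal R_j$ and $\sum_ik_i^2t_i^j=\mathcal Q_j$. Identity (12) holds for all kernels, so it becomes (4). The bound (5) follows from

$$|\mathcal R_j|\le\delta^{j-2}\mathcal R,\qquad \mathcal R\le\delta^2,\qquad|\mathcal Q_j|\le\delta^j\mathcal Q. \tag{14}$$

**The prices.** We have $c_Q=-F_1(0)$, which gives the first line of (6). Along $t=(s,-s,0,\dots,0)$,

$$F(t)=F(0)+2c_Rs^2/\ell+O(s^3).$$

In particular, $c_R$ and $c_Q$ do not depend on the representation chosen in Lemma 2. With $a_i=d\|x_i\|^2/2$, the likelihood ratio of this design against the independent design is

$$(1-s^2)^{-d/2}\exp\Big(\frac{a_1s}{1+s}-\frac{a_2s}{1-s}\Big).$$

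Its $s^2$ coefficient is $(a_1-a_2)^2/2-a_1-a_2+d/2$. Multiplying by $\|e\|^2/d$ and integrating gives the second line of (6). □

## B Polynomial Filters

### B.1 Proof of Proposition 1

Averaging over $w$ and the noise gives $\mathcal L=\rho+\mathbb E\,x_q^\top\varphi_h(W)x_q$. It suffices to treat each power $W^m$ with $m\le2n$. Work first on the cube of Appendix A, and let $G=XX^\top$. Gaussian integration by parts gives

$$\mathbb E\,G^{m+1}=K\,\mathbb E\Big[\Big(1+\frac md\Big)G^m+\sum_{a=1}^m\frac{\operatorname{tr}G^a}{d}\,G^{m-a}\Big].$$

The Gaussian Poincaré inequality gives

$$\operatorname{Var}(d^{-1}\operatorname{tr}G^a)\le4a^2\|K\|\,d^{-3}\,\mathbb E\operatorname{tr}G^{2a-1}=O(d^{-2}). \tag{15}$$

By induction, $\mathbb E\,G^m=\Gamma_m+O(1/d)$ in operator norm and $\mathbb E\operatorname{tr}W^m/d=\nu_m+O(1/d)$, where

$$\Gamma_0=I,\quad\nu_0=1,\qquad\Gamma_{m+1}=K\sum_{a=0}^m\nu_a\Gamma_{m-a},\qquad\nu_a=d^{-1}\operatorname{tr}\Gamma_a\quad(a\ge1).$$

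Each $\nu_a$ is a polynomial in the $m_j(t)$, with coefficients depending only on $\alpha$. The formal series $\Gamma=\sum\Gamma_ms^m$ and $\nu=\sum\nu_ms^m$ satisfy

$$\Gamma=(I-s\nu K)^{-1},\qquad \nu=1+d^{-1}\operatorname{tr}(\Gamma-I).$$

For the power $W^m$, formula (13) reads $F=\mathbb E\operatorname{tr}W^m/d$ and $F_i=[K^{-2}(\mathbb E\,G^{m+1}-FK)]_{ii}$. Uniformly on the cube, these are within $O(1/d)$ of $[s^m]\nu$ and $[s^m]s\nu^2\Gamma_{ii}$.

The differences are polynomials in $t$, of degrees at most $m$ and $m-1$, with the symmetries required by Lemma 2. They therefore have representations with coefficients $O(1/d)$. By (14), their contribution to the excess risk is $O((1+\delta)^{2n}(\mathcal R+\mathcal Q)/d)$ for every unit-diagonal kernel, including kernels outside the cube.

The main term is $[s^m]\mu$, where $\mu=\nu(1+s\nu\,k^\top\Gamma k)$. Substitute $1+u=1/(s\nu)$. Then

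$$\frac1s=(1+u)\big(1+d^{-1}\operatorname{tr}K(u-T)^{-1}\big)=\zeta(u),\qquad s\mu=\frac{1+k^\top(u-T)^{-1}k}{1+u}.$$

Now $[s^m]\mu$ is the formal residue of $\zeta^m\,s\mu\,d\zeta$. Changing variables from $\zeta$ to $u$ gives (8). □

### B.2 The optimal filter and its prices

At $K=I$, the spectral distribution of $W$ converges, together with its moments, to the Marchenko–Pastur law $\nu^0$ (Marchenko and Pastur, 1967). Its continuous part has mass $\min(1,\alpha)$, and any remaining mass is at zero. It satisfies $t\,\nu^0(dt)=\alpha\,\sigma(dt)$, where $\sigma$ is the semicircle law with centre $1+\alpha$ and radius $2\sqrt\alpha$.

For a polynomial $\varphi$, let $\langle\varphi\rangle$ be the coefficient of $e^{2i\theta}$ in $\varphi(1+\alpha-2\sqrt\alpha\cos\theta)$. Up to $O(1/d)$, a filter has

$$\mathcal L_{\rm iid}-\rho=\nu^0(\varphi_h),\qquad c_Q=\nu^0(\varphi_h)-\sigma(\varphi_h),\qquad c_R=\langle\varphi_h\rangle. \tag{16}$$

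The first two identities follow from (13). For the third, take $k=0$ in (8) and integrate by parts to obtain $[u^{-1}]\Phi(\zeta)/(1+u)^2$, where $\Phi'=\varphi_h$. Its derivative in $\mathcal R_2$ at independence is $\alpha[u^2]\varphi_h(1+\alpha+u+\alpha/u)$. Setting $u=-\sqrt\alpha e^{i\theta}$ identifies this with $\langle\varphi_h\rangle$.

**The minimiser.** Define $P_0=1$, $P_1=1+\alpha-t$ and $P_{j+1}=(1+\alpha-t)P_j-\alpha P_{j-1}$. In the variable $\theta$, we have $P_j=\alpha^{j/2}\sin((j+1)\theta)/\sin\theta$. Thus $\sigma(P_iP_j)=\alpha^j\mathbf 1_{i=j}$, and also $P_j(-\rho)=p_j$. Subtracting the generating functions $\sum_jP_js^j=(1-(1+\alpha-t)s+\alpha s^2)^{-1}$ at $-\rho$ and at $t$ gives

$$\frac{p_m-P_m(t)}{t+\rho}=\sum_{j<m}p_{m-1-j}P_j(t). \tag{17}$$

We have $\nu^0(\varphi_h)=1-2\alpha\sigma(h)+\alpha\sigma((t+\rho)h^2)$. Its minimiser $h_n$ over $\deg h<n$ makes $\pi:=1-(t+\rho)h_n$ orthogonal under $\sigma$ to all polynomials of degree below $n$. Since $\pi(-\rho)=1$, it follows that $\pi=P_n/p_n$. By (17), $\sigma(h_n)=p_{n-1}/p_n$, so the minimum is $1-\alpha\sigma(h_n)=v_n$. Direct substitution gives

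$$\varphi_{h_n}=\pi^2+\rho\,\frac{1-\pi^2}{t+\rho}=\pi^2+\rho h_n(1+\pi).$$

**Relevance.** Orthogonality gives $\sigma(\varphi_{h_n})=\alpha^n/p_n^2+\rho p_{n-1}/p_n$. The recurrence implies $p_n^2-Dp_np_{n-1}+\alpha p_{n-1}^2=\alpha^n$. Hence $v_n-\sigma(\varphi_{h_n})=q_n$.

**Redundancy.** We have $\langle P_{2i}\rangle=\alpha^i$ for $i\ge1$, and $\langle P_j\rangle=0$ for all other $j$. The Chebyshev identity $P_n^2=\sum_{m=0}^n\alpha^{n-m}P_{2m}$ and (17) therefore give

$$p_n^2\langle\varphi_{h_n}\rangle=n\alpha^n+\rho\sum_{m=1}^n\sum_{i=1}^{m-1}\alpha^{n-m+i}p_{2(m-i)-1}=n\alpha^n+\rho\sum_{j=1}^{n-1}(n-j)\alpha^{n-j}p_{2j-1}.$$

Thus the filter $h_n$ has $\mathcal L_{\rm iid}=\rho+v_n$, $c_Q=q_n$ and $c_R=q_n\beta_n$, each up to $O(1/d)$.

## C Proof of Theorem 2

**Attainment.** Give each token vector slots $0,\dots,n$ and scalar slots $0,\dots,n$. Vector slot $j$ is to hold $W^jx_u$. Scalar slot $0$ holds the input label coordinate, and scalar slot $j\ge1$ is to hold $x_u^\top W^{j-1}X^\top y/\sqrt d$.

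Consider a head whose key and query are vector slots $b$ and $c$, and whose value is slot $a$ of either type. It outputs exactly the required content of slot $a+b+c+1$ of that type. With $A=I$, one layer therefore extends the filled slots from $0,\dots,m$ to $0,\dots,3m+1$. It uses at most $2n$ heads, whose matrices have norm one. After $L$ layers all slots are filled, and the readout forms $h_n$. Appendix B gives the claimed risk.

For the rest of the proof, let $\hat w$ be any admissible estimator. We may assume $d$ is large, since bounded $d$ is absorbed into $C$.

**Step 1: risk as a function of the spectrum.** Let $r=\min(\ell,d)$. For $\lambda\in[0,\infty)^r$, take as design the $\ell\times d$ diagonal matrix with entries $\sqrt{\lambda_a}$, multiplied on the right by a Haar orthogonal matrix. Let $\mathcal E(\lambda)=\mathbb E\|e\|^2/d$ under this design.

This is a polynomial of degree at most $4n$ in the $\sqrt{\lambda_a}$. It is even in each of them, because changing the sign of a row and of its noise preserves $H$. It is also symmetric. On $J^r$, with $J=[0,(1+\sqrt\alpha)^2]$, it is bounded by $C$. Lemma 2 gives

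$$\mathcal E(\lambda)=\Psi(\boldsymbol\nu(\lambda)),\qquad\boldsymbol\nu(\lambda)=\Big(d^{-1}\sum_a\lambda_a^j\Big)_{j=1}^{2n},$$

for a polynomial $\Psi$ with bounded degree and coefficients.

For any $K$, the Gaussian design is invariant under right rotations. Left rotations of the data preserve $H$ and the noise law. Hence $F(t)$ is the expectation of $\mathcal E$ at the squared singular values of $X$. By (15), uniformly for $|t_i|\le1/2$,

$$F(t)=\Psi(\nu_1(t),\dots,\nu_{2n}(t))+O(1/d),$$

with the polynomials $\nu_j$ of Appendix B.1. Let $\boldsymbol\nu^0$ be the moment vector of $\nu^0$. Let $\boldsymbol a$ list the coefficients of $m_2$ in $\nu_1,\dots,\nu_{2n}$; it depends only on $n$ and $\alpha$. Applying Lemma 2 to the error term gives

$$\mathcal L_{\rm iid}-\rho=\Psi(\boldsymbol\nu^0)+O(1/d),\qquad c_R=\boldsymbol a\cdot\nabla\Psi(\boldsymbol\nu^0)+O(1/d). \tag{18}$$

**Step 2: a lower bound at nearby spectra.** Let $\bar w(X,y)=\mathbb E_O[O\hat w(XO,y)]$, with $O$ Haar on $O(d)$. By rotation invariance and Jensen's inequality, replacing $\hat w$ by $\bar w$ cannot increase $\mathcal E(\lambda)$.

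The vector $\bar w$ is an equivariant polynomial of degree at most $n$ in $(W,X^\top y,\|y\|^2)$. The first fundamental theorem for $O(d)$ states that invariant tensors are spanned by pairings of indices (Weyl, 1939). Apply it to $x^\top\bar w$. The chain of contractions starting at $x$ passes through copies of $W$ and must end at $X^\top y$. So $\bar w$ lies in the span of

$$b_j=W^jX^\top y,\qquad0\le j<n.$$

Let $\Xi$ be the Gram matrix of $(w,b_0,\dots,b_{n-1})/\sqrt d$, and put $\Theta(\Xi)=\min_{c\in\mathbb R^n}(1,-c^\top)\,\Xi\,(1,-c^\top)^\top$. We have shown that $\mathcal E(\lambda)\ge\mathbb E\,\Theta(\Xi)$.

The mean $\bar\Xi$ depends only on $\boldsymbol\nu=\boldsymbol\nu(\lambda)$. Its entries are $1$, $\nu_{j+1}$ and $\nu_{i+j+2}+\rho\nu_{i+j+1}$. For $\lambda\in J^r$ and a given design, each entry of $\Xi$ is $1/d$ times a quadratic form of bounded operator norm in $d+\ell$ independent Gaussians. Thus $\mathbb E\|\Xi-\bar\Xi\|^2\le C/d$.

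At $\boldsymbol\nu^0$, the lower $n\times n$ block of $\bar\Xi$ is positive definite, because $\nu^0$ has infinite support. Near that matrix, $\Theta$ is a smooth Schur complement. For $\boldsymbol\nu$ in a fixed small ball about $\boldsymbol\nu^0$, and all $\Xi\succeq0$,

$$\Theta(\Xi)\ge\Theta(\bar\Xi)+\nabla\Theta(\bar\Xi)\cdot(\Xi-\bar\Xi)-C\|\Xi-\bar\Xi\|^2.$$

Near $\bar\Xi$ this is Taylor's theorem. Elsewhere it follows from $\Theta\ge0$ after increasing $C$. Write $V(\boldsymbol\nu)=\Theta(\bar\Xi)$ and take expectations. For every $\lambda\in J^r$ whose moment vector is in the ball,

$$\Psi(\boldsymbol\nu)\ge V(\boldsymbol\nu)-C/d. \tag{19}$$

Appendix B.2 shows that $V(\boldsymbol\nu^0)=v_n$.

We next extend (19) to every point of a smaller fixed ball. Multiply the continuous part of $\nu^0$ by one plus a small polynomial of degree at most $2n$. The Hankel matrix of that part is invertible, so these positive measures realise every nearby moment vector while keeping mass $r/d$. Replacing such a measure by $r$ quantiles, each of mass $1/d$, changes its moments by $O(1/d)$. Both $\Psi$ and $V$ are Lipschitz on the ball, so (19) extends. At $\boldsymbol\nu^0$, together with (18), it proves the lower bound in (i).

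**Step 3: the redundancy price.** Assume $\mathcal L_{\rm iid}\le\rho+v_n+\varepsilon$, and let $\psi=\Psi-V$. On a closed ball of fixed radius $s_0$, we have $\psi\ge-C/d$ and $\|\nabla^2\psi\|\le C$. Also $\psi(\boldsymbol\nu^0)\le\varepsilon+C/d$. Moving a distance $s\le s_0$ against the gradient yields

$$s\,\|\nabla\psi(\boldsymbol\nu^0)\|\le\varepsilon+C/d+Cs^2.$$

Choose $s=s_0\sqrt{(\varepsilon+1/d)/2}$. By (18),

$$|c_R-\boldsymbol a\cdot\nabla V(\boldsymbol\nu^0)|\le C\sqrt{\varepsilon+1/d}.$$

Applying this inequality to the filter $h_n$ and letting $d\to\infty$ identifies $\boldsymbol a\cdot\nabla V(\boldsymbol\nu^0)=q_n\beta_n$.

**Step 4: the relevance price.** Let $\hat w^*=h_n(W)X^\top y$. The midpoint $(\hat w+\hat w^*)/2$ is admissible, so it obeys the lower bound of Step 2. The parallelogram identity gives

$$\frac{\mathbb E_{\rm iid}\|\hat w-\hat w^*\|^2}{4d}=\frac{\mathcal L_{\rm iid}(\hat w)+\mathcal L_{\rm iid}(\hat w^*)}2-\mathcal L_{\rm iid}\Big(\frac{\hat w+\hat w^*}2\Big)\le\frac\varepsilon2+\frac Cd.$$

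By (6), $c_Q=d^{-1}\mathbb E_{\rm iid}[e^\top(I-W/\alpha)e]$. Cauchy–Schwarz and the moment bounds of Appendix A show that the values of $c_Q$ for $\hat w$ and $\hat w^*$ differ by at most $C\sqrt{\varepsilon+1/d}$. This proves the bound on the prices, and (7) follows from (5). □

## D Proof of Corollary 1

Let $\Delta=\sqrt{D^2-4\alpha}$, $\lambda_\pm=(D\pm\Delta)/2$ and $x=\lambda_-/\lambda_+$. The quadratic $\lambda^2-D\lambda+\alpha$ is negative at $1$ and at $\alpha$, so both lie strictly between its roots $\lambda_\pm$. Hence $b:=\beta_\infty=(\alpha-\lambda_-)/\Delta$ belongs to $(0,1)$, and $b(1-b)=\alpha\rho/\Delta^2$. Solving the recurrence gives

$$p_n=\frac{\lambda_+^{n+1}-\lambda_-^{n+1}}\Delta,\qquad p_n-\alpha p_{n-1}=(1-b)\lambda_+^n+b\lambda_-^n .$$

In particular, $q_n>0$. Put

$$\kappa=1-\frac{\rho D}{\Delta^2}=\frac{(1-\alpha)^2+\rho(1+\alpha)}{\Delta^2}>0.$$

The numerator in (2) equals $\kappa n\alpha^n+b(1-b)p_{2n-1}$. Indeed, after division by $\alpha^n$, both expressions have second difference $\rho p_{2n-1}/\alpha^n$ and take the values $0,1$ at $n=0,1$ (with $p_{-1}=0$). Using $p_{2n-1}=p_{n-1}(\lambda_+^n+\lambda_-^n)$, we obtain

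$$\beta_n-b=\frac{x^n}{1-b+bx^n}\left[\frac{n\kappa\Delta}{1-x^n}+b(1-2b)\right]. \tag{20}$$

**(i)** Convergence follows from $x<1$. The bracket increases with $n$, so positivity reduces to $\beta_1>b$. This is immediate if $\alpha\ge1+\rho$. Otherwise, $\lambda_+-\alpha=1+\rho-\lambda_-$ exceeds both $\rho$ and $1+\rho-\alpha$. Therefore

$$\frac b{1-b}=\frac{\alpha\rho}{(\lambda_+-\alpha)^2}<\frac\alpha{1+\rho-\alpha},$$

which is equivalent to $b<\alpha/(1+\rho)$.

**(ii)** At $\rho=0$ we have $p_n=1+\alpha+\dots+\alpha^n$. Substitute this in (2).

**(iii)** As $\rho\to0$, we have $x\to1/\alpha$, $\kappa\Delta\to\alpha-1$ and $1-b\sim\alpha\rho/(\alpha-1)^2$. The bracket in (20) is $(\alpha-1+o(1))n+O(1)$ uniformly in $n$, and the prefactor is at most one.

Put $n_*=\log(1/\rho)/\log\alpha$ and fix $\eta\in(0,1)$. For $n\le(1-\eta)n_*$, the prefactor tends uniformly to one. For $n\ge(1+\eta)n_*$, the right side of (20) is at most $C_\alpha nx^n/\rho$, which tends uniformly to zero. Letting $\eta\to0$ proves the asymptotic formula. The last claim follows because consecutive depths have degrees $n$ and $3n+1$. □

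## E Proof of Theorem 3

As in Appendix A, take $T=\operatorname{diag}(t_i)$, now with $\operatorname{tr}T=0$. Write $X=K^{1/2}\bar X$, where $\bar X$ is an independent design with rows $\bar x_i$. Let $\Sigma_K$ and $\Sigma$ be the posterior covariances for $X$ and $\bar X$. Then $\mathcal L=\rho+\mathbb E\,x_q^\top\Sigma_Kx_q$. Conditioning on $X$ and using row-sign symmetry gives $\mathcal L=\rho+F+\sum_ik_i^2F_i$, where

$$F=\frac{\mathbb E\operatorname{tr}\Sigma_K}{d},\qquad F_i=\frac{\mathbb E\,x_i^\top\Sigma_Kx_i-(1+t_i)F}{(1+t_i)^2}.$$

Set $Y=\rho^{-1}\Sigma^{1/2}\bar X^\top T\bar X\Sigma^{1/2}$. Since $\bar X\Sigma\bar X^\top\preceq\rho I$, we have $\|Y\|\le\delta$. Also

$$\Sigma_K=\Sigma^{1/2}(I+Y)^{-1}\Sigma^{1/2}.$$

**Redundancy.** Use $(I+Y)^{-1}=I-Y+Y^2(I+Y)^{-1}$. Left-rotation invariance of $\bar X$ and $\operatorname{tr}T=0$ give $\mathbb E\operatorname{tr}(\Sigma Y)=0$. Hence

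$$F(t)-F(0)=\frac{1+\theta_1}{d}\,\mathbb E\operatorname{tr}(\Sigma Y^2),\qquad\frac1{1+\delta}\le1+\theta_1\le\frac1{1-\delta}.$$

Now $\operatorname{tr}(\Sigma Y^2)=\operatorname{tr}(TN_1TN_2)$, where $N_j=\bar X\Sigma^j\bar X^\top/\rho$. The matrices $N_1,N_2$ commute, and their nonzero eigenvalues are those of $\Pi$ and $\Pi\Sigma$. Their common eigenbasis may be taken Haar and independent of the eigenvalues. In that basis,

$$\mathbb E\,T_{aa}^2=\frac{2\operatorname{tr}T^2}{\ell(\ell+2)},\qquad\mathbb E\,T_{ab}^2=\frac{\operatorname{tr}T^2}{(\ell-1)(\ell+2)}\quad(a\ne b).$$

The first identity is the fourth-moment formula on the sphere. The second follows by summing the squares of all entries. Substitution gives $d^{-1}\mathbb E\operatorname{tr}(\Sigma Y^2)=c_R^{\rm B}\mathcal R$.

**Relevance.** The divergence of $x_i\mapsto\Sigma_Kx_i$ is

$$\operatorname{tr}\Sigma_K-\rho^{-1}\big(\operatorname{tr}\Sigma_K\cdot x_i^\top\Sigma_Kx_i+\|\Sigma_Kx_i\|^2\big).$$

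Gaussian integration by parts therefore gives

$$-F_i=\frac1{d\rho}\,\mathbb E\big[\operatorname{tr}\Sigma_K\cdot\bar x_i^\top\Sigma_K\bar x_i+\|\Sigma_K\bar x_i\|^2\big]. \tag{21}$$

At $K=I$, averaging over $i$ identifies this with $c_Q^{\rm B}$.

Put $\eta=\delta/(1-\delta)$, $a=(\operatorname{tr}\Sigma\cdot\bar x_i^\top\Sigma\bar x_i)^{1/2}$ and $b=\|\Sigma\bar x_i\|$. Since $\|(I+Y)^{-1}-I\|\le\eta$, the first term in the bracket of (21) lies between $(1-\eta)^2a^2$ and $(1+\eta)^2a^2$. For the same reason, $\|\Sigma_K\bar x_i-\Sigma\bar x_i\|\le\eta a$.

Using $2ab\le a^2+b^2$, the whole bracket lies between $(1-3\eta)(a^2+b^2)$ and $(1+3\eta+2\eta^2)(a^2+b^2)$. Thus

$$\sum_ik_i^2F_i=-(1+\theta_2)c_Q^{\rm B}\mathcal Q,\qquad-3\eta\le\theta_2\le3\eta+2\eta^2.$$

For $\delta\le1/4$, these estimates imply $|\theta_1|\le2\delta$ and $|\theta_2|\le5\delta$.

**Comparison of the prices.** Almost surely, $\operatorname{tr}\Pi>0$, $0<\operatorname{tr}(\Pi\Sigma)<\operatorname{tr}\Sigma$ and $\operatorname{tr}(\Pi^2\Sigma)\le\operatorname{tr}(\Pi\Sigma)$. Also $\ell^2\le(\ell-1)(\ell+2)$ for $\ell\ge2$. Hence (10) gives $0<c_R^{\rm B}<c_Q^{\rm B}$. The one-sided bounds above give

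$$\mathcal L(S)-\mathcal L_{\rm iid}\le\frac{c_R^{\rm B}\mathcal R-(1-4\delta)c_Q^{\rm B}\mathcal Q}{1-\delta}.$$

This is negative under (11). In the case $\mathcal R=0$, note that $\delta=0$.

**The limit.** The Stieltjes transform of the semicircle law gives

$$v(\rho):=\int\frac{\rho}{t+\rho}\,\nu^0(dt)=1-\alpha\int\frac{\sigma(dt)}{t+\rho}=1-\lambda_-.$$

By the Marchenko–Pastur theorem, $\operatorname{tr}\Sigma/d\to v$ and $\operatorname{tr}(\Pi\Sigma)/d\to\rho v'(\rho)=\rho\lambda_-/\Delta$. Bounded convergence in (10) yields

$$\frac{c_R^{\rm B}}{c_Q^{\rm B}}\longrightarrow\frac{\rho\lambda_-}{\Delta(1-\lambda_-)}=\frac{\alpha-\lambda_-}{\Delta}=\beta_\infty,$$

where we used $(1-\lambda_-)(\alpha-\lambda_-)=\rho\lambda_-$. □
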